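# Capturing Functions of a Few Arbitrary Linear Forms in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many point queries are needed to recover $f(x)=g(Ax)$ in $L_p([-1,1]^N)$, $p<\infty$. Here $g\in C^s$, $s>1$, and the $k\times N$ matrix $A$ are both unknown. No positivity, conditioning or nondegeneracy is assumed. For adaptive randomized algorithms and accuracy $\epsilon$, the answer in high dimension is
$$\epsilon^{-k/s}+\epsilon^{-p/3}+N.$$
If the rows of $A$ lie in the unit ball of $\ell_q$, $q<2$, the last term becomes $\min\{N,\epsilon^{-2q/(2-q)}\}$. The middle term is not predicted by entropy. It shows that the dimension-free rate of convergence saturates at $3/p$, however smooth $g$ is. For deterministic algorithms, arbitrary directions and $p\ge 3k/s$, the answer is $N\epsilon^{-p/3}$.

## 1 Functions of a few linear forms

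### 1.1 The model class

The lecture notes [1] treat two kinds of functions of many variables: those that depend on $k$ unknown coordinates, and those that depend on one unknown convex combination of the coordinates. Both can be captured at about the cost suggested by their entropy; see also [2, 3]. The last section of [1] asks for a theory in which the change of variables may be any $k\times N$ matrix. We shall give one.

Let $\Omega:=[-1,1]^N$ with $N\ge k$. Let $\mu$ be the uniform probability measure on $\Omega$, and let $L_p:=L_p(\mu)$ with $1\le p<\infty$. Fix $s>1$ and put $d:=\lceil s\rceil-1$. The norm of $C^s(\mathbb R^k)$ is the maximum of the uniform norms of the derivatives of order at most $d$ and the Hölder seminorms, of exponent $s-d$, of the derivatives of order $d$. For $0<q\le2$, our model class is
$$\mathcal F_q:=\{x\mapsto g(Ax):\ \|g\|_{C^s(\mathbb R^k)}\le1,\ \text{each row of } A\in\mathbb R^{k\times N}\text{ has }\ell_q\text{ norm}\le 1\}.$$
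When $q=2$, every $k$-dimensional subspace is allowed. Smaller values of $q$ make the rows compressible.

Let $n^{\rm ran}(\epsilon)$ be the smallest budget of queries with which an adaptive randomized algorithm achieves $\mathbb E\|f-\hat f\|_{L_p}\le\epsilon$ for every $f\in\mathcal F_q$. A query returns the exact value of $f$ at a point of $\Omega$. We define $n^{\rm det}(\epsilon)$ in the same way for deterministic algorithms.

### 1.2 What is known

Fornasier, Schnass and Vybíral [4], and later Tyagi and Cevher [5], recover $g(Ax)$ uniformly on a Euclidean ball. They assume a lower bound on the $k$-th eigenvalue of the average of $\nabla f\nabla f^T$.

In the uniform norm some extra assumption is unavoidable. Without one, the curse of dimensionality is present already for $k=1$. This was proved by Mayer, Ullrich and Vybíral [6] on the ball and by Doerr and Mayer [7] on the cube, where it holds for randomized algorithms as well. The unrestricted class should therefore be studied with $p<\infty$.

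For finite $p$, standard uniform convergence arguments with points drawn from $\mu$ give polynomial bounds, but these are in general far from optimal. For the Gaussian measure, with queries allowed anywhere in $\mathbb R^N$, the paper [8] gives $L_2$ results without nondegeneracy and even allows adversarial labels. It does not determine the exponents.

### 1.3 The cost of recovery

Define $\beta$ by $1/\beta=1/q-1/2$, with $\epsilon^{-\beta}:=\infty$ when $q=2$. Put $L_\epsilon:=\log(1/\epsilon)$. Throughout, $c,C,\epsilon_0$ denote positive constants that depend only on $k,s,p,q$.

**Theorem 1.1** *Let $0<\epsilon<\epsilon_0$. For every $N\ge k$,*
$$n^{\rm ran}(\epsilon)\le CL_\epsilon^C\Big(\epsilon^{-k/s}+\epsilon^{-p/3}+\min\{N,\epsilon^{-\beta}\log 2N\}\Big).\tag{1.1}$$
*If $N\ge CL_\epsilon^2$, then*
$$n^{\rm ran}(\epsilon)\ge c\Big(\epsilon^{-k/s}+L_\epsilon^{-C}\epsilon^{-p/3}+\min\{N,\epsilon^{-\beta}\}\Big).\tag{1.2}$$

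The first term pays for $g$ and the last for $A$. By covering the profiles and the rows separately, one sees that these two terms bound the Kolmogorov entropy of $\mathcal F_q$ in $L_p$, up to logarithms.

The middle term pays for finding the places where $f$ varies. The number $3$ is the ratio between the variance of a random sign and that of a uniform point of $[-1,1]$. Roughly, a tail region of $Ax$ with $\mu$-measure $n^{-3}$ can be reached by $n$ queries near the vertices of the cube, and no strategy reaches further.

Sections 2–5 prove (1.1), and Section 6 proves (1.2). Section 7 treats deterministic algorithms.

## 2 Projections of the cube

We fix a sufficiently large integer $n$ and put
$$L:=\log n,\qquad T:=\lfloor L\rfloor,\qquad h_t:=(e^t/n)^{1/k}.$$
The integers $t=1,\dots,T$ are called *levels*. We write $a\lesssim b$ for $a\le CL^Cb$. The Euclidean norm is $|\cdot|$, and $B(x,r)$ is a closed Euclidean ball.

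Given $f\in\mathcal F_q$, choose a $k\times N$ matrix $U$ with orthonormal rows whose row space contains that of $A$. Then
$$f(x)=\varphi(Ux),\qquad \varphi(y):=g(AU^Ty),\qquad\|\varphi\|_{C^s}\le C.$$
This defines $f$ on all of $\mathbb R^N$, although we query it only on $\Omega$. The gradient $\nabla f(x)=A^T\nabla g(Ax)$ lies in the row space of $U$, and its $\ell_q$ norm is at most a constant $C_0$. We shall use three elementary consequences of smoothness.

**Derivatives:** The gradient is Hölder continuous, uniformly over the class. So for $x\in\Omega$ and $v\ne0$, two queries give $v\cdot\nabla f(x)$ to any prescribed accuracy. We take them at $(1-\tau)x$ and $(1-\tau)x+\tau v/\|v\|_{\ell_\infty}$ with $\tau$ small.

**Extrapolation:** Let $c_j:=(-1)^{j+1}\binom{d+1}{j}$. Differences of order $d+1$ annihilate polynomials of degree $d$. Hence
$$\Big|f(x)-\sum_{j=1}^{d+1}c_jf((1-j\delta)x)\Big|\lesssim\delta^s,\qquad |x|\le\sqrt{2L}.\tag{2.1}$$

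**Norming sets:** There is $\kappa=\kappa(k,s)\in(0,1)$ with the following property. Let $Q\subset\mathbb R^k$ be a ball of radius $\delta$, and suppose that $Y\subset Q$ meets every ball of radius $\kappa\delta$ contained in $Q$. Then, for $s'\in\{s-1,s\}$,
$$\sup_Q|\psi|\le C\Big(\sup_Y|\psi|+\delta^{s'}\|\psi\|_{C^{s'}}\Big).\tag{2.2}$$
Indeed, Taylor's formula reduces this to polynomials of degree at most $d$. For these, Markov's inequality gives $\sup_Q|\psi|\le\sup_Y|\psi|+C\kappa\sup_Q|\psi|$.

We next introduce small subsets of $\Omega$ that account for most of every low-dimensional projection. The convex conjugate of $\Lambda(r):=\log\cosh r$ is
$$I(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big],\qquad |x|\le1.$$
It satisfies $x^2/2\le I(x)\le x^2$. Define
$$\mathcal I(x):=\sum_{i=1}^NI(x_i),\qquad\Omega_t:=\{x\in\Omega:\mathcal I(x)\le t\}.$$
For $t\ge1$ these sets are compact and convex, and $B(0,1)\subset\Omega_t\subset B(0,\sqrt{2t})$. In particular,
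$$\alpha\Omega_t+B(0,\delta)\subset(\alpha+\delta)\Omega_t,\qquad\alpha,\delta\ge0.\tag{2.3}$$

We need one standard fact [9, Section 5]. A log-concave probability density on $\mathbb R^m$ with covariance $\Sigma$ is everywhere at most $C_m(\det\Sigma)^{-1/2}$, and at its mean it is at least $c_m(\det\Sigma)^{-1/2}$.

**Lemma 2.1** *If $E$ has $m\le2k$ orthonormal rows in $\mathbb R^N$ and $t\ge1$, then*
$$\mu\{x:Ex\notin E\Omega_t\}\le Ct^ke^{-3t}.$$

**Proof:** Let $e_i$ be the columns of $E$. Define $H(y):=\min\{\mathcal I(x):x\in\Omega,\ Ex=y\}$, with $H=\infty$ outside $E\Omega$. Then $H(y)\ge|y|^2/2$ and $E\Omega_t=\{H\le t\}$. The function $H$ is convex and lower semicontinuous, and its conjugate is $\sum_i\Lambda(e_i\cdot\lambda)$. Therefore
$$H(y)=\sup_\lambda\Big(\lambda\cdot y-\sum_i\Lambda(e_i\cdot\lambda)\Big).\tag{2.4}$$

Let $M_0(r):=\sinh r/r$. The probability density proportional to $e^{rx}$ on $[-1,1]$ has variance $\sigma(r)^2=r^{-2}-\sinh^{-2}r$. We have
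$$M_0(3r)\le\cosh^3r,\qquad M_0(3r)/\sigma(3r)\le C\cosh^3r.\tag{2.5}$$
For the first inequality, compare the coefficients of $r^{2j}/(2j)!$, which are $9^j/(2j+1)$ and $(9^j+3)/4$. The second follows from $\sigma(r)\ge c/(1+|r|)$.

Let $\pi$ be the density of $Ex$ under $\mu$; it is log-concave. Fix $\lambda$ and put $r_i:=e_i\cdot\lambda$. Then
$$\pi_\lambda(y):=e^{3\lambda\cdot y}\pi(y)\Big/\prod_iM_0(3r_i)$$
is a log-concave probability density with covariance $\sum_i\sigma(3r_i)^2e_ie_i^T$. By the Cauchy–Binet formula and $EE^T=\mathrm{Id}$, the determinant of this matrix is a convex combination of the products $\prod_{i\in S}\sigma(3r_i)^2$ with $\#S=m$. Thus $\pi_\lambda\le C\prod_{i\in S}\sigma(3r_i)^{-1}$ for one such $S$.

Apply the second inequality of (2.5) for $i\in S$ and the first for $i\notin S$. This gives $\pi(y)\le Ce^{-3\lambda\cdot y}\prod_i\cosh^3r_i$. By (2.4), $\pi\le Ce^{-3H}$, and so
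$$\int_{H>t}\pi\le C\int_{\mathbb R^m}e^{-3\max\{t,|y|^2/2\}}\,dy\le Ct^ke^{-3t}.\qquad\square$$

## 3 Recovering the function from a subspace

Without a nondegeneracy assumption, the row space of $A$ cannot be identified. The following substitute will be enough.

**Subspace Assumption:** *We know a subspace $V\subset\mathbb R^N$ of dimension at most $k$ such that, for some $\eta\ge0$ and every level $t$,*
$$|f(x)-f(x')|\lesssim h_t^s+\eta\qquad\text{whenever }x,x'\in\Omega_t,\ x-x'\perp V.\tag{3.1}$$

Enlarging $V$ preserves (3.1), so we may suppose that $\dim V=k$. Let the rows of $W$ be an orthonormal basis of $V$. Put $h:=n^{-1/k}$ and $\delta:=(d+1)\sqrt k\,h$.

For each $\zeta\in h\mathbb Z^k\cap W\Omega_T$, let $\xi(\zeta)$ minimize $\mathcal I$ on $\{x\in\Omega:Wx=\zeta\}$, and ask for $f(\xi(\zeta))$. Since $W\Omega_T\subset B(0,\sqrt{2L})$, this takes $\lesssim n$ queries.

For $z\in(1-\delta)W\Omega_T$, consider the stencil $h\lfloor z/h\rfloor+h\{0,\dots,d\}^k$. It lies in $B(z,\delta)$, hence in $W\Omega_T$ by (2.3). Let $g_0(z)$ be the value at $z$ of the tensor product polynomial that interpolates the data $f(\xi(\zeta))$ on this stencil.

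For $z\in W\Omega_T$, let $\hat g(z)$ be the truncation to $[-1,1]$ of $\sum_{j=1}^{d+1}c_jg_0((1-j\delta)z)$. Elsewhere put $\hat g:=0$. Our approximation is $\hat f(x):=\hat g(Wx)$.

**Theorem 3.1** *Under the Subspace Assumption, the function $\hat f$ satisfies*
$$\|f-\hat f\|_{L_p}\lesssim n^{-s/k}+n^{-3/p}+\eta.$$

**Proof:** Let $x\in(1-\delta)\Omega_t$, and put $x_\zeta:=x+W^T(\zeta-Wx)$. The function $\zeta\mapsto f(x_\zeta)$ has $C^s$ norm at most $C$, and its value at $Wx$ is $f(x)$.

If $\zeta$ belongs to the stencil of $Wx$, then $x_\zeta\in\Omega_t$ and $Wx_\zeta=\zeta$. By minimality, $\xi(\zeta)\in\Omega_t$ as well. So (3.1) gives $|f(x_\zeta)-f(\xi(\zeta))|\lesssim h_t^s+\eta$. Interpolation on the stencil is uniformly bounded and reproduces polynomials of degree $d$. Hence $|f(x)-g_0(Wx)|\lesssim h_t^s+\eta$. Using (2.1) and $|f|\le1$, we obtain
$$|f(x)-\hat f(x)|\lesssim h_t^s+\eta,\qquad x\in\Omega_t.\tag{3.2}$$

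Let the rows of $E$ be an orthonormal basis of the sum of the row spaces of $U$ and $W$. The difference $f-\hat f$ depends only on $Ex$. Therefore (3.2) holds whenever $Ex\in E\Omega_t$. Splitting $\Omega$ according to the first level at which this happens, Lemma 2.1 gives
$$\|f-\hat f\|_{L_p}^p\lesssim\eta^p+\sum_{t=1}^Te^{-3t}(e^t/n)^{sp/k}+e^{-3T}.$$
The summand is a monotone function of $t\in[0,L]$, so it is at most $n^{-sp/k}+n^{-3}$. $\square$

## 4 Finding the subspace

Our base points will be drawn from a probability measure $\nu$ on $\Omega$ that depends only on $n$ and $N$. We require a measure-theoretic form of the projection property in [1].

**Projection Property:** *For every $k\times N$ matrix $U$ with orthonormal rows, every level $t$, and every Borel set $S\subset(1-2/n)U\Omega_t$,*
$$\operatorname{vol}(S)\lesssim e^t\,\nu\{x:Ux\in S\}.\tag{4.1}$$

We construct $\nu$ in Section 5. Taking it for granted, we now describe the algorithm. The use of finite differences as linear measurements of a gradient comes from [1, 3, 4], and sketches of sampled gradients appear in [10].

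### 4.1 Selecting $k$ base points

Draw $x^1,\dots,x^n$ independently from $\nu$, and write $w^i:=\nabla f(x^i)$. Draw also a $k\times N$ matrix $\Gamma$ with independent standard Gaussian entries. The matrix $\Gamma U^T$ is a standard Gaussian $k\times k$ matrix. So there is $\gamma=\gamma(n,k)>0$ such that, with probability at least $1-n^{-3}$,
$$|\Gamma w|\ge\gamma|w|\quad\text{for all $w$ in the row space of $U$}.\tag{4.2}$$

Using $2k$ queries for each $i$, compute $b^i\in\mathbb R^k$ with $|b^i-\Gamma w^i|\le\gamma n^{-s}/(k+1)$. Among these vectors, choose a basis $(b^j)_{j\in J}$ of their span whose parallelepiped has the largest volume. Then $\#J\le k$. By Cramer's rule, every $b^i$ is a combination of this basis with coefficients in $[-1,1]$. When (4.2) holds, it follows that every $w^i$ lies in
$$Z_J:=\Big\{\sum_{j\in J}\alpha_jw^j:|\alpha_j|\le1\Big\}+B(0,n^{-s}).$$

**Lemma 4.1** *With probability at least $1-2n^{-3}$,*
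$$\nu\{x:\nabla f(x)\notin Z_J\}\le CL/n.\tag{4.3}$$

**Proof:** We use the sample compression argument of Littlestone and Warmuth; see [11]. Fix a set $J$ with $\#J\le k$ and condition on $(x^j)_{j\in J}$. If (4.3) fails for this set, the probability that all the other gradients lie in $Z_J$ is at most $(1-CL/n)^{n-k}$. There are at most $(n+1)^k$ sets $J$. A union bound with $C$ large, together with (4.2), proves the lemma. $\square$

The next lemma converts this bound on a measure into a pointwise estimate. Although it starts from information about gradients, it retains the full order $s$.

**Lemma 4.2** *If (4.3) holds, then for every level $t$ and all $x,x'\in\Omega_t$,*
$$|f(x)-f(x')|\lesssim\sum_{j\in J}|w^j\cdot(x-x')|+h_t^s.$$

**Proof:** Let
$$S:=\{z\in(1-2/n)U\Omega_t:U^T\nabla\varphi(z)\notin Z_J\}.$$
By (4.1) and (4.3), $\operatorname{vol}(S)\lesssim h_t^k$. Take $\delta:=C_1L^{C_1}h_t$, with $C_1$ so large that $\delta\ge2/n$ and $S$ has smaller volume than a ball of radius $\kappa\delta$.

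If $\delta>1/(2d+2)$, the claim follows from $|f|\le1$. Otherwise, (2.1) with step $2\delta$ shows that it suffices to treat $x,x'\in(1-2\delta)\Omega_t$.

Put $y:=Ux$ and $v:=U(x'-x)$; we may assume $v\ne0$. By (2.3), the balls $Q_\alpha:=B(y+\alpha v,\delta)$, $0\le\alpha\le1$, lie in $(1-2/n)U\Omega_t$. Consider
$$\psi:=v\cdot\nabla\varphi=(x'-x)\cdot U^T\nabla\varphi,\qquad a:=\sum_{j\in J}|w^j\cdot(x-x')|+n^{-s}|x-x'|.$$
We have $|\psi|\le a$ on $Q_\alpha\setminus S$, and $\|\psi\|_{C^{s-1}}\le C|v|$. Applying (2.2) with $Y=Q_\alpha\setminus S$ gives
$$|\psi|\le Ca+C|v|\delta^{s-1}\mathbf 1_S\quad\text{on }Q_\alpha.\tag{4.4}$$

Choose a bounded kernel $\chi$ supported in $B(0,1)\subset\mathbb R^k$, with integral one and vanishing moments of orders $1,\dots,d$. The function $\varphi_\delta(z):=\int\chi(u)\varphi(z+\delta u)\,du$ satisfies $|\varphi-\varphi_\delta|\le C\delta^s$. By (4.4),
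$$|\varphi_\delta(y+v)-\varphi_\delta(y)|\le C\delta^{-k}\int_0^1\!\!\int_{Q_\alpha}|\psi|\,dz\,d\alpha\le Ca+C|v|\delta^{s-1-k}\int_0^1\operatorname{vol}(S\cap Q_\alpha)\,d\alpha.$$
A given point belongs to $Q_\alpha$ only for $\alpha$ in an interval of length at most $2\delta/|v|$. So the last term is at most $C\delta^{s-k}\operatorname{vol}(S)\le C\delta^s$. Thus $|f(x)-f(x')|\le C(a+\delta^s)$. Since $n^{-s}|x-x'|\lesssim h_t^s$, the lemma follows. $\square$

### 4.2 Computing $k$ gradients

It remains to approximate the vectors $w=w^j$, $j\in J$. One option is to measure every coordinate. With $2N$ queries this gives $\hat w$ with $|w-\hat w|\le n^{-s}$.

When $q<2$, a second option is the count sketch of [12], whose analysis we recall. Fix an integer $K\ge1$. Place the coordinates independently in $20K$ random buckets, attach independent random signs to them, and measure the signed sum of the entries of $w$ in each bucket. Estimate $w_i$ by the sum in its bucket, multiplied by the sign of $i$.

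With probability at least $19/20$, none of the $K$ largest entries, apart from $w_i$ itself, falls in this bucket. The remaining entries have Euclidean norm at most $C_0K^{1/2-1/q}$. Their contribution therefore has second moment at most $C_0^2K^{-2/q}/20$. If each measurement has accuracy $C_0K^{-1/q}$, the estimate is within $\vartheta:=2C_0K^{-1/q}$ of $w_i$ with probability at least $9/10$.

Take the median of $C\log(nN)$ independent repetitions. With probability at least $1-n^{-3}$, the accuracy $\vartheta$ then holds for all $i$ and all $j\in J$. Soft thresholding at $\vartheta$ produces $\hat w$ with $|\hat w_i-w_i|\le\min\{|w_i|,2\vartheta\}$. Hence
$$|\hat w-w|^2\le(2\vartheta)^{2-q}C_0^q\le CK^{-2/\beta}.$$

With either option, put $V:=\operatorname{span}\{\hat w^j:j\in J\}$ and construct $\hat f$ as in Section 3.

**Theorem 4.3** *With the second option, the algorithm uses $\lesssim n+K\log2N$ queries, and for every $f\in\mathcal F_q$,*
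$$\mathbb E\|f-\hat f\|_{L_p}\lesssim n^{-s/k}+n^{-3/p}+K^{-1/\beta}.$$
*With the first option, it uses $\lesssim n+N$ queries and the last error term is absent. In particular, (1.1) holds.*

**Proof:** If $x,x'\in\Omega_t$ and $x-x'\perp V$, then
$$|w^j\cdot(x-x')|\le2\sqrt{2L}\,|w^j-\hat w^j|.$$
By Lemmas 4.1 and 4.2, the Subspace Assumption holds with probability at least $1-3n^{-3}$. Here $\eta=0$ for the first option and $\eta=K^{-1/\beta}$ for the second. On this event we apply Theorem 3.1. On its complement the error is at most $2$.

To obtain (1.1), take $n=\lceil L_\epsilon^{C'}(\epsilon^{-k/s}+\epsilon^{-p/3})\rceil$ and, if $q<2$, $K=\lceil L_\epsilon^{C'}\epsilon^{-\beta}\rceil$, with $C'$ large. Then use the cheaper option. $\square$

**Remark:** The algorithm asks its questions in three rounds. Given $n$ and $K$, it does not depend on $p$.

## 5 Constructing the sampling measure

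Random vertices have the tails that (4.1) requires, but their projections are discrete. We move them slightly into the cube. Put $\theta:=L^{-3}$, and let $\nu$ be the product measure whose coordinates have the density
$$\rho(x):=Z^{-1}(1-x^2)^{\theta-1},\qquad -1<x<1.$$
The normalizing constant satisfies $Z\ge\int_0^1(1-x)^{\theta-1}dx=1/\theta$. Define
$$M(r):=\int_{-1}^1e^{rx}\rho(x)\,dx,\qquad\rho_r(x):=e^{rx}\rho(x)/M(r).$$
We need two univariate estimates.

**Lemma 5.1** *For $n$ large, $|x|\le1$ and $r\in\mathbb R$,*
$$(1-2/n)rx-\log M(r)\le(1+1/L)I(x)-cL^{-3}\operatorname{arsinh}^2r.$$

**Proof:** By symmetry we may assume $r\ge0$. Put $r':=(1-2/n)r$, $r'':=(1-1/n)r$ and $b:=\min\{1,r^2\}$. The mass $\omega$ that $\rho$ gives to $\{|x|<1-1/n\}$ is at most $2\theta L=2L^{-2}$. Since $\rho$ is even,
$$M(r)\ge(1-\omega)\cosh r''+\omega\ge(1-\omega b)\cosh r''.$$
By the convexity of $\Lambda$, it follows that
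$$\log M(r)\ge\Lambda(r')+\frac rn\tanh\frac r2-4L^{-2}b.\tag{5.1}$$

Next put $a:=1+1/L$. By conjugacy, $r'x\le aI(x)+a\Lambda(r'/a)$. For $1\le\alpha\le a$, the derivative of $\alpha\Lambda(r'/\alpha)$ is
$$-I(\tanh(r'/\alpha))\le-\tfrac12\tanh^2(r/2)\le-b/10.$$
Hence $r'x\le aI(x)+\Lambda(r')-b/(10L)$. Subtracting (5.1), we find for $L\ge80$ that
$$r'x-\log M(r)\le aI(x)-\frac b{20L}-\frac rn\tanh\frac r2.$$
If $r\le n^2$, then $\operatorname{arsinh}^2r\le CL^2b$. If $r>n^2$, then $(r/n)\tanh(r/2)\ge\sqrt r/2\ge c\operatorname{arsinh}^2r$. In both cases the lemma follows. $\square$

For $0<v<1$, let $X(r,v)$ be the $v$-quantile of $\rho_r$. By the implicit function theorem, $X$ is continuously differentiable. Moreover, $X(r,v)\to\pm1$ as $r\to\pm\infty$.

**Lemma 5.2** *For all $r$ and $v$, we have $0\le\partial_rX(r,v)\le5\theta^{-1}(1+r^2)^{-1/2}$.*

**Proof:** Since $X(-r,v)=-X(r,1-v)$, we may assume $r\ge0$. Let $x:=X(r,v)$, and let $m_r$ be the mean of $\rho_r$. Implicit differentiation gives
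$$\partial_rX=\frac1{\rho_r(x)}\int_{-1}^x(m_r-u)\rho_r(u)\,du\ge0.$$
For $u\le x$ we have $m_r-u\le2$ and $(1-u)^{\theta-1}\le(1-x)^{\theta-1}$. Writing $w:=1+x$, we obtain
$$\partial_rX\le2\int_0^w(u/w)^{\theta-1}e^{-r(w-u)}\,du\le\frac2\theta\int_0^we^{-ru}\,du\le\frac2\theta\min\{2,1/r\}.$$
The middle step is Chebyshev's integral inequality, since one factor decreases and the other increases. Finally, $2\min\{2,1/r\}\le5(1+r^2)^{-1/2}$. $\square$

The columns of $U$ can have very different sizes, so a local limit theorem is not available. Instead we couple all exponential tilts of $\nu$ and count preimages, as in the Kac–Rice formula.

**Theorem 5.3** *The measure $\nu$ has the Projection Property.*

**Proof:** Let $u_i$ be the columns of $U$, and write $r_i:=u_i\cdot\lambda$ for $\lambda\in\mathbb R^k$. For $v\in(0,1)^N$, define
$$Y_v(\lambda):=\sum_iX(r_i,v_i)u_i,\qquad z(\lambda):=\sum_i\operatorname{arsinh}(r_i)u_i.$$

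We first show that the range of $Y_v$ contains $S$. Every $y\in S$ has the form $Ux$ with $\|x\|_{\ell_\infty}<1$. Consider
$$\Psi(\lambda):=\sum_i\int_0^{r_i}(X(r,v_i)-x_i)\,dr.$$
Each summand is bounded below and tends to infinity as $|r_i|\to\infty$. Since $\sum_ir_i^2=|\lambda|^2$, the function $\Psi$ attains its minimum. At that point, $0=\nabla\Psi(\lambda)=Y_v(\lambda)-y$.

By Lemma 5.2, $0\preceq DY_v\preceq(5/\theta)Dz$ as symmetric matrices. The area formula now gives
$$\operatorname{vol}(S)\le(5/\theta)^k\int_{\mathbb R^k}\mathbf 1_S(Y_v(\lambda))\det Dz(\lambda)\,d\lambda.\tag{5.2}$$

Let $v$ be uniformly distributed. For fixed $\lambda$, the variables $X(r_i,v_i)$ are independent with densities $\rho_{r_i}$. Hence
$$\mathbb P\{Y_v(\lambda)\in S\}=\int_{Ux\in S}\exp\Big(\lambda\cdot Ux-\sum_i\log M(r_i)\Big)d\nu(x).$$
If $Ux\in S$, then $Ux=(1-2/n)Ux^\circ$ for some $x^\circ\in\Omega_t$. Apply Lemma 5.1 to each pair $(r_i,x_i^\circ)$, and use $|z(\lambda)|^2\le\sum_i\operatorname{arsinh}^2r_i$ and $t\le L$. This bounds the exponent by $t+1-cL^{-3}|z(\lambda)|^2$.

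The map $z$ is injective, being the gradient of a strictly convex function. Averaging (5.2) over $v$ and changing variables from $\lambda$ to $z$, we conclude that
$$\operatorname{vol}(S)\le(5/\theta)^ke^{t+1}\nu\{Ux\in S\}\int_{\mathbb R^k}e^{-cL^{-3}|z|^2}dz\le CL^{9k/2}e^t\,\nu\{Ux\in S\}.\qquad\square$$

## 6 Lower bounds

We now show that each term in Theorem 1.1 is necessary. For the middle term we need functions supported in a distant half-space, with a precise bound on their size.

**Lemma 6.1** *Let $R\ge4$, $|a|=1$ and $\|a\|_{\ell_\infty}\le R^{-2}$. There is a function $f_a$ that vanishes on $\{a\cdot x\le R\}$, such that $\pm f_a\in\mathcal F_q$ and*
$$\|f_a\|_{L_p}\ge c\,(R\|a\|_{\ell_q})^{-s}R^{-1/p}e^{-3R^2/(2p)}.$$

**Proof:** Let $\pi$ be the density of $a\cdot x$ under $\mu$, and let $R\le y\le2R$. Since $\|a\|_{\ell_1}\ge R^2>y$, there is $\lambda$ for which the density $e^{\lambda u}\pi(u)/\prod_iM_0(\lambda a_i)$ has mean $y$. This density is log-concave and has variance at most one. So its value at $y$ is at least $c$.

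Let $I_0$ be the convex conjugate of $\log M_0$. It is even and analytic on $(-1,1)$, with $I_0(0)=0$ and $I_0''(0)=3$. Thus $I_0(u)\le3u^2/2+Cu^4$ for $|u|\le1/2$. Writing $\lambda y=\sum_i(\lambda a_i)(ya_i)$, we get
$$\pi(y)\ge c\exp\Big(-\sum_iI_0(ya_i)\Big)\ge ce^{-3y^2/2},$$
because $|ya_i|\le1/2$ and $y^4\sum_ia_i^4\le16$. Integration over $[R+1/R,R+2/R]$ gives
$$\mu\{a\cdot x\ge R+1/R\}\ge cR^{-1}e^{-3R^2/2}.$$

Fix a smooth function $G$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. We take $f_a(x):=c(R\|a\|_{\ell_q})^{-s}G(R(a\cdot x-R))$. This function belongs to $\mathcal F_q$, with first row $a/\|a\|_{\ell_q}$. $\square$

**Theorem 6.2** *The lower bound (1.2) holds.*

**Proof:** As usual, it suffices to bound from below the average error of deterministic algorithms with $m$ queries, for a random $f\in\mathcal F_q$. We use three distributions.

**The profile:** This case is classical. Let $A$ select the first $k$ coordinates. Let $g$ be a sum of $2m$ disjoint bumps in $[-1,1]^k$, with width $cm^{-1/k}$, height $cm^{-s/k}$ and independent random signs. At least $m$ signs remain unseen. So the average $L_1$ error is at least $cm^{-s/k}$, and $n^{\rm ran}(\epsilon)\ge c\epsilon^{-k/s}$.

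**The directions:** Suppose $2m\le N$. Let $a$ be uniform on the sphere of radius $\gamma:=c_0(2m)^{1/2-1/q}$ in the first $2m$ coordinates, where $c_0$ is a small constant. Then $F_a(x):=\frac12\sin(a\cdot x)$ belongs to $\mathcal F_q$. We have
$$|\sin u-\sin u'-(u-u')|\le|u-u'|(u^2+u'^2).$$
Together with Hölder's and Khinchine's inequalities, this gives $\|F_a-F_{a'}\|_{L_1}\ge c|a-a'|$ when $c_0$ is small.

We strengthen the algorithm by letting it ask for $a\cdot x$ at any $x\in\mathbb R^{2m}$. Its queries may then be assumed orthonormal. By rotation invariance, the answers are distributed like the first $m$ coordinates of $a$. Given the answers, the unseen component of $a$ is uniform on a sphere centered at zero.

Let $a'$ be a conditionally independent copy of $a$. Then $\mathbb E|a-a'|^2=\gamma^2$ and $|a-a'|\le2\gamma$, so $\mathbb E|a-a'|\ge\gamma/2$. The algorithm returns the same function for $a$ and $a'$, and its average error is therefore at least $c\gamma$. Hence $n^{\rm ran}(\epsilon)\ge c\min\{N,\epsilon^{-\beta}\}$.

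**The search:** We hide a half-space by means of random signs, as Doerr and Mayer [7] do for the uniform norm. Put $R:=\sqrt{2\log2m}$ and $D:=\lceil R^4\rceil$. Suppose that $m$ is large and $D\le N$. Let the first $D$ coordinates of $a$ be $\pm D^{-1/2}$ with independent signs, and let the others be zero. Take $f=\pm f_a$ with one more independent sign.

For each $x\in\Omega$, Hoeffding's inequality gives
$$\mathbb P\{a\cdot x>R\}\le e^{-R^2/2}=\frac1{2m}.$$
So, with probability at least $1/2$, $f_a$ vanishes at all the points that the algorithm queries on the zero function. In that case $f_a$ and $-f_a$ receive the same output. By Lemma 6.1, the average error is at least $c(\log m)^{-C}m^{-3/p}$.

This exceeds $\epsilon$ for $m=\lfloor L_\epsilon^{-C'}\epsilon^{-p/3}\rfloor$ with $C'$ large. For this $m$ we have $D\le CL_\epsilon^2$, as required. $\square$

This completes the proof of Theorem 1.1.

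## 7 A deterministic algorithm

We finish by removing the randomness, at the price of a factor $N$. It suffices to treat $q=2$, since $\mathcal F_q\subset\mathcal F_2$.

**Base points:** By (4.1), we can choose $\delta_t=C_2L^{C_2}h_t\ge2/n$ with the following property. For every $U$, each ball of radius $\kappa\delta_t/4$ contained in $(1-2/n)U\Omega_t$ has a preimage of $\nu$-measure greater than $1/n$.

The sets $\{x:|Ux-y|^2\le r\}$ are defined by one inequality of degree two in $kN+k+1$ parameters. Their VC dimension is therefore at most $CN$ [13]. By the $\epsilon$-net theorem [14], there is a set $\mathcal P\subset\Omega$ of at most $CNnL$ points that meets all these preimages, for all $U$ simultaneously. We ask for $f$ on $\mathcal P$.

**Padding points:** We maintain a subspace $V$, initially $\{0\}$, with orthogonal projection $P_V$. Call a level $t$ *active* if $\delta_t\le1/(2d+2)$. For each active level, choose a maximal $\delta_t/4$-separated subset of $P_V((1-2\delta_t)\Omega_t)$. Let $X_t\subset(1-2\delta_t)\Omega_t$ contain one preimage of each of its points.

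Whenever $x\in\mathcal P$, $\xi\in X_t$ and $|P_V(x-\xi)|\le\delta_t$, we ask for $f$ at the padding point
$$[x,\xi]:=\xi+P_V(x-\xi).$$
This point takes its component in $V$ from $x$ and the rest from $\xi$. It lies in $\Omega$ by (2.3). As long as $\dim V\le k$, each base point has at most $C$ padding points per level. With $\tau:=n^{-s}$, we test whether
$$|f(x)-f([x,\xi])|\le\tau.\tag{7.1}$$
If every test succeeds, we stop and construct $\hat f$ as in Section 3.

**Enlarging the subspace:** Suppose a test fails. The vector $v:=x-[x,\xi]$ is orthogonal to $V$, and $|v|\le2\sqrt N$. Bisect the segment from $[x,\xi]$ to $x$ repeatedly, each time keeping a half on which the increment of $f$ is largest in absolute value.

After $C\log(nN)$ steps, the mean value theorem and the Hölder continuity of $\nabla f$ show that an endpoint $x^*$ satisfies $|v\cdot\nabla f(x^*)|>\tau/2$. Hence
$$\operatorname{dist}(\nabla f(x^*),V)\ge\alpha:=\tau/(4\sqrt N).$$
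With $2N$ queries we compute this gradient to Euclidean accuracy $\omega:=c_1\alpha^{k+2}$, where $c_1$ is a small constant. We adjoin the result to $V$ and repeat the tests.

**Theorem 7.1** *This algorithm uses $\lesssim Nn$ queries, and for every $f\in\mathcal F_2$,*
$$\|f-\hat f\|_{L_p}\lesssim n^{-s/k}+n^{-3/p}.$$
*Consequently, for $0<\epsilon<\epsilon_0$ and all $0<q\le2$,*
$$n^{\rm det}(\epsilon)\le CL_\epsilon^C\,N\big(\epsilon^{-k/s}+\epsilon^{-p/3}\big).$$

**Proof:** We first show that the algorithm stops. Consider any stage at which $1\le\dim V\le k+1$. The adjoined vectors have norm at most $C$, and each is at distance at least $\alpha/2$ from the span of its predecessors. So the matrix they form has least singular value at least $c\alpha^{k+1}$.

Each of these vectors is within $\omega$ of the row space of $U$. Hence every unit vector of $V$ is within $C\omega\alpha^{-k-1}\le\alpha/2<1$ of that row space. This forces $\dim V\le k$, and it also gives
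$$|P_Vx-P_VU^TUx|\le\tau/8,\qquad x\in\Omega.\tag{7.2}$$
There are thus at most $k$ enlargements, and the number of queries is $\lesssim Nn$.

We now verify the Subspace Assumption for the final $V$, with $\eta=0$. At an inactive level, (3.1) follows from $|f|\le1$. Let $t$ be active, write $\delta:=\delta_t$, and take $x\in(1-2\delta)\Omega_t$. Choose $\xi\in X_t$ with $|P_V(x-\xi)|\le\delta/4$. The function
$$\psi(y):=\varphi(y)-f\big(\xi+P_V(U^Ty-\xi)\big)$$
has $C^s$ norm at most $C$. By (7.2), for every $x'\in\Omega$ the value $\psi(Ux')$ differs from $f(x')-f([x',\xi])$ by at most $C\tau$.

The ball $Q:=B(Ux,\delta/4)$ lies in $(1-2/n)U\Omega_t$. If $x'\in\mathcal P$ and $Ux'\in Q$, then (7.2) gives $|P_V(x'-\xi)|\le\delta/2+\tau/4\le\delta$. So the pair $(x',\xi)$ passed the test (7.1), and $|\psi(Ux')|\le C\tau$.

By the choice of $\mathcal P$, we may apply (2.2) with $Y=U\mathcal P\cap Q$. We obtain
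$$|f(x)-f([x,\xi])|\le C(\tau+\delta^s)\lesssim h_t^s.$$
For two points of $(1-2\delta)\Omega_t$ with the same projection on $V$, we can use the same $\xi$, and their padding points then coincide. This proves (3.1) on $(1-2\delta)\Omega_t$, and (2.1) extends it to $\Omega_t$. Theorem 3.1 completes the proof. $\square$

The factor $N$ in front of $\epsilon^{-p/3}$ cannot be removed. We show this with Šidák's inequality [15], used in the manner of Gluskin [16]. It states that a centered Gaussian measure gives an intersection of symmetric slabs at least the product of their measures.

**Theorem 7.2** *If $q=2$, $0<\epsilon<\epsilon_0$ and $N\ge CL_\epsilon^3$, then*
$$n^{\rm det}(\epsilon)\ge cL_\epsilon^{-C}N\epsilon^{-p/3}.$$

**Proof:** Let $m$ be large, and suppose that an algorithm uses at most $(m-1)N$ queries. Take the points it queries on the zero function, together with the $N$ coordinate vectors multiplied by $\sqrt N$. This gives a set $\mathcal X$ of at most $mN$ vectors, each of length at most $\sqrt N$.

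Put $\alpha:=1/\log m$, and define $R_0$ by $e^{R_0^2/2}=10m/\alpha^2$. Let $b$ be a centered Gaussian vector with covariance $N^{-1}\mathrm{Id}$. By Šidák's inequality,
$$\mathbb P\{|b\cdot x|\le R_0\text{ for all }x\in\mathcal X\}\ge\big(1-e^{-R_0^2/2}\big)^{mN}\ge e^{-N\alpha^2/5}.$$
On the other hand, the standard lower tail bound for the chi-square distribution gives $\mathbb P\{|b|^2\le1-\alpha\}\le e^{-N\alpha^2/4}$.

It follows that there is a unit vector $a$ with $|a\cdot x|\le R:=R_0/\sqrt{1-\alpha}$ for all $x\in\mathcal X$. Here $e^{R^2/2}\le Cm\log^2m$. Moreover, $\|a\|_{\ell_\infty}\le R/\sqrt N\le R^{-2}$ provided $N\ge R^6$.

The algorithm cannot distinguish the functions $\pm f_a$ of Lemma 6.1. So its error is at least $c(\log m)^{-C}m^{-3/p}$. We conclude by taking $m=\lfloor L_\epsilon^{-C'}\epsilon^{-p/3}\rfloor$ with $C'$ large. $\square$

**Gain of Randomization:** Let $q=2$, $p\ge3k/s$ and $N\ge CL_\epsilon^3$. Up to powers of $\log(1/\epsilon)$, we have shown that
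$$n^{\rm ran}(\epsilon)\approx N+\epsilon^{-p/3},\qquad n^{\rm det}(\epsilon)\approx N\epsilon^{-p/3}.$$
Thus the costs of the search and of the directions add for randomized algorithms and multiply for deterministic ones. When $p<3k/s$ or $q<2$, Theorem 1.1 still gives the randomized complexity, but our deterministic bounds leave a gap.
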